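# OPTIMAL CONTROLS WITHOUT A COUNTABLE SWITCHING STRUCTURE FOR A STATE-CONSTRAINED SEMILINEAR HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $L^2$-tracking without control cost for a heat equation with a smooth monotone nonlinearity, in any space dimension. The distributed control lies between constants $a<0<b$, and the state is bounded from above. For every positive constant state bound which is not redundant, we find an open set of smooth targets, strictly below the bound, on which the following property is generic in the sense of Baire: the set where the optimal control switches between $a$ and $b$ cannot be covered by countably many $\mathcal C^2$ hypersurfaces. For a generic smooth obstacle compatible with the control bounds, the same holds for every continuous target, near each interior point of the support of the multiplier at which the target is below the obstacle.

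## 1. INTRODUCTION

Bergounioux and Tröltzsch [2], following [15], proved a generalized bang-bang principle for parabolic tracking problems without control cost. At almost every point the state is on its bound, or it equals the target, or the control is on one of its bounds. The principle does not say how these regions fit together. One would expect them to be separated by hypersurfaces, and the multiplier of the state constraint to be carried by a smooth region, a surface or a few points. Such geometric hypotheses are the starting point of the description of elliptic multipliers in [1].

The classical exceptions to a finite switching structure are countable. For ordinary differential equations, switchings may accumulate at a singular arc (Fuller [11]), and contact times may accumulate at a constraint of order three (Robbins [13]). Boarotto and Sigalotti [3] showed that time-optimal controls of generic single-input affine systems are smooth outside a countable set. For boundary control of the one-dimensional heat equation with an unreachable terminal target, there are at most countably many switchings. Christof [7] recently constructed a target for which there are infinitely many.

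We show that a pointwise state constraint can destroy every countable structure, and that it does so generically on open sets of smooth data. This happens when the target itself satisfies the constraint, which then only serves to prevent an overshoot. We work with the Laplacian, a smooth monotone nonlinearity, constant control bounds $a<0<b$ and one upper obstacle. There are two main results.

- Let the obstacle be any positive constant which some state exceeds. There is a non-empty open set of $\mathcal C^\infty$ targets below it in which, for a dense $G_\delta$ of targets, the optimal control is unique and its switching set is not contained in any countable union of $\mathcal C^2$ hypersurfaces (Theorem 6.1).
- Let the obstacle belong to a suitable dense $G_\delta$ of the positive $\mathcal C^\infty$ obstacles compatible with the control bounds. Then for every continuous target strictly below it, either the multiplier of the state constraint vanishes, or no such covering exists near any interior point of its support (Theorem 5.1).

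Singular arcs play no role here: near the contact points in question the control only takes the values $a$ and $b$.

The proofs turn on contact points around which the control equals $b$. We show that such points must exist if the support of the multiplier is non-empty and can be covered by countably many hypersurfaces. We then show that they are too unstable to account for the multiplier when the data are generic. The first step needs some regularity of the multipliers. That compatibility of the obstacle improves this regularity is known from Casas, Mateos and Vexler [6] for elliptic problems, and from Christof and Vexler [8] for a class of parabolic ones. We prove the version that we need.

Section 2 fixes the problem and the notion of a tame set. Section 3 collects the properties of multipliers, and Section 4 treats those with a tame support. The genericity theorems are proved in Section 5 and applied to constant bounds in Section 6.

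## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth, bounded, connected open set. Put $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$, and write $H=\partial_t-\Delta$, $H^*=-\partial_t-\Delta$. The problem is to minimize

$$(P)\qquad J(y)=\frac12\int_Q(y-z_d)^2\,dx\,dt$$

subject to

$$Hy+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0,\qquad a\le u\le b,\tag{2.1}$$

and to

$$y\le\psi\quad\text{in }\bar Q.\tag{2.2}$$

Throughout, $a<0<b$ are constants, $f\in\mathcal C^\infty(\mathbb R)$, $f'\ge0$, $f(0)=0$ and $z_d\in\mathcal C(\bar Q)$. The obstacle belongs to the open set

$$\mathcal P=\{\psi\in\mathcal C^\infty(\bar Q)\mid \psi>0,\ \ a<H\psi+f(\psi)<b\ \text{ on }\bar Q\}.$$

A positive constant $\psi$ belongs to $\mathcal P$ as soon as $f(\psi)<b$.

A *state* is a solution of (2.1), and it is *feasible* if it satisfies (2.2). States take their values in $[aT,bT]$. They form a bounded subset of $W^{2,1,p}(Q)$ for each $p<\infty$ and a compact subset of $\mathcal C(\bar Q)$. Since $u\equiv a$ is feasible, $(P)$ has a solution.

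**Definition 2.1 :** Let $(y,u)$ be feasible. The *contact set* is the compact set $\Lambda=\{y=\psi\}\subset\Omega\times]0,T]$. We denote by $D_a$, $D_b$ the largest open subsets of $Q$ on which $u=a$, respectively $u=b$, almost everywhere. The *switching set* is
$$S=Q\cap\overline{D_a}\cap\overline{D_b}.$$
A contact point is *free* if it belongs to $D_b$.

Points of space-time are written $X=(x,t)$. We use the parabolic norm $\|X\|=\max(|x|,|t|^{1/2})$, its Hausdorff measures $\mathcal H^s$, and its balls $Q_r(X)=B_r(x)\times]t-r^2,t+r^2[$, with $Q_r=Q_r(0)$. Gradients are taken in $x$ only. For a function $v$ we put
$$v^{X,r}(\xi,s)=v(x+r\xi,\,t+r^2s).$$

**Definition 2.2 :** A *lateral graph* is a set $\{x_i=\gamma(x',t)\}$, where $x'$ denotes the other space variables and $\gamma$ has two continuous space derivatives and one continuous time derivative on an open set. A set is *tame* if it can be covered by countably many lateral graphs and compact sets of finite $\mathcal H^n$ measure.

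**Remark 2.1 :** Every countable union of $\mathcal C^2$ hypersurfaces of $\mathbb R^{n+1}$ is tame. Indeed, where such a hypersurface is not locally a lateral graph, it reads $t=\tau(x)$ with $\nabla\tau=0$. On small compact pieces of $\{\nabla\tau=0\}$ we have $|\tau(x)-\tau(\tilde x)|\le C|x-\tilde x|^2$, so the corresponding part of the hypersurface has finite $\mathcal H^n$ measure.

For a feasible pair we set $w=\psi-y\ge0$. Then $Hw=H\psi+f(y)-u$ is bounded, and there is $\lambda>0$ such that, in a neighbourhood of $\Lambda$,

$$Hw\ge\lambda\ \text{ on }\{u=a\},\qquad Hw\le-\lambda\ \text{ on }\{u=b\}.\tag{2.3}$$

**Lemma 2.1 :** *Let $(y,u)$ be feasible.*

*(i) There is $\theta>0$ such that, for all $(x,t)\in\Lambda$ and all small $r$,*
$$\big|\{u>a\}\cap\big(B_r(x)\times]t-r^2,t-\theta r^2[\big)\big|\ge\theta r^{n+2}.$$
*In particular $\Lambda\cap D_a=\emptyset$.*

*(ii) If $X\in Q$ lies on a lateral graph, one side of which belongs to $D_a$ near $X$, then $X\notin\Lambda$.*

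*Proof.-* Let $G_1\in L^1$ be the Green function of $B_1\times]-1,0[$ for evaluation at the origin. Since $w\ge0$, we have for $X\in\Lambda$
$$0=r^{-2}w(X)\ge\int G_1\,(Hw)^{X,r}\ge\lambda\int G_1-C\int_{\{u^{X,r}>a\}}G_1 .$$
Hence the measure of $\{u^{X,r}>a\}$ is bounded below. Removing a thin top layer gives (i).

Suppose that $X\in\Lambda$ in (ii). On the side in question $w>0$ and $Hw\ge\lambda$. After flattening the graph, Hopf's lemma gives $\nabla w(X)\ne0$, which is impossible at a minimum of $w$. ■

We put $g=z_d-y$, $c=f'(y)$, $L=H+c$ and $L^*=H^*+c$. Let $G(Y,X)$ be the Dirichlet Green function of $L$, with source at $X$, and $G_0$ that of $H$. Let $\Phi$ be the heat kernel, equal to zero for $t\le0$. With $c_0=e^{-T\|c\|_\infty}$, the maximum principle gives

$$c_0\Phi(Y-X)-C\le c_0G_0(Y,X)\le G(Y,X)\le\Phi(Y-X),\qquad Y\in\Lambda,\ X\in Q.\tag{2.4}$$

**Definition 2.3 :** A *multiplier* of a feasible pair is a couple $(q,\mu)$, where $\mu\ge0$ is a finite measure on $\Lambda$,

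$$q(X)=\int_QG(Y,X)g(Y)\,dY-\int_\Lambda G(Y,X)\,d\mu(Y),\tag{2.5}$$

and

$$u=b\ \text{ a.e. on }\{q>0\},\qquad u=a\ \text{ a.e. on }\{q<0\}.\tag{2.6}$$

A pair which has a multiplier is *stationary*. We write $K=\operatorname{supp}\mu$.

Thus $L^*q=g-\mu$, and $q$ is locally of class $W^{2,1,p}$ outside $K$. The sign of $q$ is that of [2, (5.8)].

**Theorem 2.1 :** *Every local solution of $(P)$ is stationary.*

*Proof.-* Let $\eta$ solve $L\eta=a-u$ with zero initial and boundary values. Then $\eta\le0$, and $\eta<0$ on $\Lambda$ by Lemma 2.1 (i). So $y+\eta<\psi$ on $\bar Q$. This is the linearized Slater condition, and the multiplier rule in $\mathcal C(\bar Q)$ applies (see [5, 16]). ■

**Remark 2.2 :** If $z_d$ is smooth, the set $\{X\in S\setminus\Lambda\mid y\ne z_d\}$ is tame for every stationary pair. On this set $q=0$, and near it $q$ and $\nabla q$ are of class $\mathcal C^{2,1}$ by the Schauder estimates. The points where $\nabla q\neq0$ or $D^2q\ne0$ lie on lateral graphs $\{q=0\}$ or $\{\partial_iq=0\}$. At the other points $q_t=-g\ne0$, so that two nearby ones satisfy $|t-\tilde t|\le C|x-\tilde x|^2$. The phenomenon studied below is therefore caused by the state constraint.

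## 3. REGULARITY OF THE MULTIPLIERS

In this section and the next, $(y,u)$ is a stationary pair and $(q,\mu)$ is any of its multipliers. We extend $q$ and $g$ by zero for $t>T$.

A *subsolution* is a locally bounded function with $H^*v\le0$ in the sense of distributions. We recall three standard facts, in which time runs backward, and add an elementary one.

(I) If $H^*v\le M$ in $Q_2$, with $M\ge0$, then $H^*v^+\le M$ and $\operatorname{ess\,sup}_{Q_1}v^+\le C(\|v^+\|_{L^1(Q_2)}+M)$.

(II) A locally bounded sequence with $H^*v_k\le M$ is relatively compact in $L^1_{loc}$.

(III) A subsolution on $\mathbb R^{n+1}$ of polynomial growth satisfies $v(x,t)\le\int\Phi(\xi-x,s-t)v(\xi,s)\,d\xi$ for almost all $(x,t)$ and $s>t$. A solution on $\mathbb R^{n+1}$ which is $O(1+\|X\|^j)$ is a polynomial of parabolic degree at most $j$.

(IV) Let $N\ge0$ be bounded on $]0,r_0]$ and $N(r)/r^j$ be unbounded. Then there are $r_k\to0$ with $N(r_k)/r_k^j\to\infty$ and $N(Rr_k)\le2R^jN(r_k)$ for $1\le R\le r_0/r_k$. It suffices to take $r_k$ almost maximizing $N(r)/r^j$ on $[1/k,r_0]$.

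**Lemma 3.1 :** *The functions $q$ and $P(X)=\int\Phi(Y-X)\,d\mu(Y)$ are bounded. Moreover $\mu(Q_r(X))\le Cr^n$ for all $X$ and $r$, and $\mu(\Omega\times\{T\})=0$.*

*Proof.-* By (2.4) and (2.5), $-C-P\le q\le C-c_0P$ in $Q$. Hence $P\le C_1$ wherever $q\ge0$. By (2.6), each box of Lemma 2.1 (i) contains such points. Since $P$ is lower semicontinuous, $P\le C_1$ on $\Lambda$. Clearly $P$ is bounded away from $\Lambda$.

Let $X=(x,t)$ be at a small parabolic distance $d>0$ from $\Lambda$. Apply Lemma 2.1 (i) at a nearest point of $\Lambda$, with $\theta r^2=2d^2$. We obtain $X'=(x-\zeta,t-\tau)$ with $P(X')\le C_1$, $|\zeta|\le Cd$ and $d^2\le\tau\le Cd^2$. We claim that
$$\Phi(\xi,s)\le C\,\Phi(\xi+\zeta,s+\tau)\qquad\text{if }\|(\xi,s)\|\ge d.$$
For $s\ge s_0=d^2/(2n)$ this follows from
$$\frac{|\xi+\zeta|^2}{s+\tau}\le\frac{|\xi|^2}s+\frac{|\zeta|^2}\tau.$$
For $0<s<s_0$ we have $|\xi|\ge d$, so $\Phi(\xi,s)\le\Phi(\xi,s_0)$. The first case then applies with $\tau+s-s_0\ge d^2/2$ in place of $\tau$.

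Thus $P(X)\le CP(X')$, and $P$ and $q$ are bounded. Evaluating $P$ at $(x,t-2r^2)$ gives the bound for $\mu(Q_r(X))$.

It follows that the part of $\mu$ on $\{t=T\}$ has a bounded density $\nu$, and
$$q(X)\le(T-t)\|g\|_\infty-c_0\int_\Omega G_0((\xi,T),X)\,\nu(\xi)\,d\xi .$$
If $x_0$ were a Lebesgue point with $\nu(x_0)>0$, then $q$ would be negative on the small boxes of Lemma 2.1 (i) at $(x_0,T)$. So $\nu=0$. ■

A bounded heat potential may still come from a measure carried by a time slice. The next lemma excludes this.

**Lemma 3.2 :** *We have $\mu(Q_r(X))=o(r^n)$ for $\mu$-almost every $X$. Consequently $\mu$ vanishes on Borel sets of finite $\mathcal H^n$ measure.*

*Proof.-* We first record that

$$W\ge0,\quad HW\in L^\infty,\quad W(X)=0\qquad\Longrightarrow\qquad\sup_{Q_r(X)}W=O(r^2).\tag{3.1}$$

Otherwise (IV) would produce a non-zero, non-negative solution of the heat equation on $\mathbb R^{n+1}$, of quadratic growth and vanishing at the origin. It would be a polynomial vanishing for $t<0$, which is absurd.

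The bounded functions $P_\varepsilon(X)=\int_{Q_\varepsilon(X)}\Phi(Y-X)\,d\mu(Y)$ tend to zero pointwise as $\varepsilon\to0$. By Egorov's theorem, it is enough to consider points of a compact set $A\subset\Lambda\cap Q$ on which the convergence is uniform. The density theorem [10, 2.10.19] gives $\mu(Q_r(X)\setminus A)=o(r^n)$ for $\mathcal H^n$-almost every $X\in A$. By Lemma 3.1 this holds for $\mu$-almost every $X\in A$.

Fix such a point and let $r_k\to0$. Let $\mu_k$ be the measure $\mu$ rescaled from $Q_{r_k}(X)$ to $Q_1$ and multiplied by $r_k^{-n}$. Along a subsequence,

- $\mu_k\rightharpoonup\mu_\infty$,
- $q^{X,r_k}\to q_\infty$ almost everywhere, with $H^*q_\infty=-\mu_\infty$,
- $r_k^{-2}w^{X,r_k}\to w_\infty\ge0$ locally uniformly.

The function $w_\infty$ vanishes on $\operatorname{supp}\mu_\infty$ and $Hw_\infty$ is bounded. By (2.3) and (2.6), $Hw_\infty\ge\lambda$ on $\{q_\infty<0\}$ and $Hw_\infty\le-\lambda$ on $\{q_\infty>0\}$. We have to show that $\mu_\infty=0$.

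The rescalings $\mu_k'$ of $\mu|_A$ have the same limit, and
$$\iint_{Q_R\times Q_R}\Phi(Z-Y)\,d\mu_k'(Z)\,d\mu_k'(Y)\le CR^n\sup_AP_{2Rr_k}\to0.$$
The kernel is lower semicontinuous, and positive when $Z$ is later than $Y$. So $\mu_\infty$ is carried by one slice $\{t=t_1\}$, where it has a bounded density $\nu$.

Suppose that $\nu\ne0$. By (III), $q_\infty$ is a constant $m$ minus the potential of $\mu_\infty$. Thus $q_\infty=m$ for $t>t_1$ and $q_\infty<m$ for $t<t_1$.

If $m\le0$, then $Hw_\infty\ge\lambda$ for $t<t_1$. Hence $w_\infty(\cdot,t_1)>0$, a contradiction.

If $m>0$, we use (3.1) to blow up $w_\infty$ at $(\xi,t_1)$, where $\xi$ is a density point of $\{\nu>0\}$. The limit $W\ge0$ has quadratic growth, vanishes for $t=0$, and satisfies $HW\le-\lambda$ for $t>0$. Then $W\le-\lambda t$, again a contradiction.

The last assertion follows from the first by [10, 2.10.19]. ■

**Theorem 3.1 :** *We have $H^*q^\pm\le C$. The function $q^-$ has a continuous representative on $\bar\Omega\times]0,T]$ which vanishes on $\Lambda$, on $\Sigma$ and for $t=T$. Moreover $\|q\|_\infty\le T\|z_d-y\|_\infty$.*

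*Proof.-* The inequality for $q^+$ follows from (I). By Lemma 3.2 and (III), for $\mu$-almost every $X$ all limits of $q^{X,r}$ as $r\to0$ are constants. They are non-negative by Lemma 2.1 (i). Hence

$$r^{-n-2}\int_{Q_r(X)}q^-\to0\qquad\text{for $\mu$-almost every }X.\tag{3.2}$$

Let $q_\varepsilon,\mu_\varepsilon$ be mollifications at the parabolic scale $\varepsilon$. Let $\Psi$ be smooth and convex, with $-1\le\Psi'\le0$ and $\Psi=0$ on $[-\delta,\infty[$, where $\delta>0$. Then
$$H^*\Psi(q_\varepsilon)\le C+\mathbf 1_{\{q_\varepsilon<-\delta\}}\mu_\varepsilon .$$
The integral of the last term is at most $\mu\{X\mid\inf_{Q_\varepsilon(X)}q_\varepsilon<-\delta\}$, which tends to zero by (3.2). Letting $\varepsilon\to0$ and then $\Psi(s)\to s^-$, we get $H^*q^-\le C$.

Now let $X$ be any point of $\Lambda$, and let $v$ be a limit of $q^{X,r}$ as $r\to0$. Both $v^+$ and $v^-$ are bounded subsolutions. Suppose that their essential suprema $m_\pm$ are both positive. By (III) there are two points $(x_\pm,t_\pm)$ such that
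$$\int\Phi(\xi-x_\pm,s-t_\pm)\,\frac{v^\pm(\xi,s)}{m_\pm}\,d\xi\ge\frac34$$
for almost all large $s$. The two kernels differ by $o(1)$ in $L^1$ as $s\to\infty$, while $v^+/m_++v^-/m_-\le1$. This is impossible, so $v$ has one sign.

If $v\le0$, then $v$ and $-v$ are subsolutions. So $v$ is constant, and it is zero by Lemma 2.1 (i). In all cases $v^-=0$, and (I) gives $\operatorname{ess\,sup}_{Q_r(X)}q^-\to0$. Outside $\Lambda$, $q$ is continuous and takes its zero boundary and final values. This proves the second assertion.

Finally, $q\le T\|g\|_\infty$ by (2.5). On the open set $\{q^->0\}$ we have $L^*q^-=-g$, and the maximum principle gives $q^-\le T\|g\|_\infty$. ■

From now on we work in the open set
$$\mathcal R=\{X\in Q\mid z_d<y\}=\{X\in Q\mid g<0\}.$$
It contains every contact point of $Q$ at which $z_d<\psi$. In $\mathcal R$ the generalized bang-bang principle becomes a true one.

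**Theorem 3.2 :** *We have $q\ne0$, and hence $u\in\{a,b\}$, almost everywhere in $\mathcal R$. The set $\Lambda\cap\mathcal R$ has Lebesgue measure zero, and each of its points is either free or in $S$. The set of free points is tame.*

*Proof.-* Suppose that $X\in\mathcal R$ is a density point of $\{q=0\}$ with respect to the cylinders $Q_r(X)$. Let $N(r)=\operatorname{ess\,sup}_{Q_r(X)}|q|$. Theorem 3.1 and (I) give $N(r)\le\frac18N(2r)+Cr^2$ for small $r$, so $N(r)=O(r^2)$. Hence $r^{-2}q^{X,r}\to0$ in $L^1(Q_1)$. This contradicts $H^*(r^{-2}q^{X,r})\le g(X)+o(1)$.

Almost everywhere on $\Lambda$ we have $Hw=0$, that is $u=H\psi+f(\psi)\in]a,b[$. So $|\Lambda\cap\mathcal R|=0$, and $D_a\cup D_b$ has full measure in $\mathcal R$. A point of $\Lambda\cap\mathcal R$ therefore lies in $\overline{D_b}$, by Lemma 2.1 (i). If it does not lie in $\overline{D_a}$, it is free.

Near a free point $X$ the function $w$ is smooth, with $w_t(X)=0$ and $\Delta w(X)\ge\lambda$. Thus $\partial_i^2w(X)>0$ for some $i$, and near $X$ the set $\Lambda$ is contained in the lateral graph $\{\partial_iw=0\}$. ■

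In particular, a point of $\Lambda\cap\mathcal R$ is free as soon as $q\ge0$ almost everywhere near it.

## 4. MULTIPLIERS WITH A TAME SUPPORT

Our aim is to find a free point in every tame portion of $K\cap\mathcal R$. Let $\Gamma=\{\rho=0\}$, with $\rho=x_1-\gamma(x',t)$, be a lateral graph. Given points $X_k\to X$ of $\Gamma$ and $r_k\to0$, we put
$$\rho_k=r_k^{-1}\rho^{X_k,r_k},\qquad\Gamma_k=\{\rho_k=0\},\qquad\ell(x)=\nabla\rho(X)\cdot x.$$
Then $\partial_1\rho_k=1$, while $\rho_k\to\ell$ and $H^*\rho_k\to0$ locally uniformly. Statements about the side $\rho>0$ hold for the other side by symmetry.

The first lemma adapts a barrier argument familiar from thin obstacle problems (see [4]).

**Lemma 4.1 :** *Let $E_k\subset\Gamma_k$ be closed, let $\xi_k$ be continuous on $Q_1\setminus E_k$, and let $\varepsilon_k\to0$. Assume that*

- *$\xi_k\ge-\varepsilon_k$ and $H^*\xi_k\ge-\varepsilon_k$ in $Q_1\setminus E_k$,*
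- *$\liminf\xi_k\ge0$ at each point of $E_k\cap Q_1$,*
- *$\liminf_k\min_A\xi_k>0$ for each compact set $A\subset Q_1\cap\{\ell\ne0\}$.*

*Then there is $\kappa>0$ such that $\xi_k\ge\kappa|\rho_k|$ in $Q_\kappa\setminus\Gamma_k$ for large $k$. If $E_k=\Gamma_k$ and the assumptions hold on one side only, the conclusion holds on that side.*

*Proof.-* Fix $\eta>0$ with $\eta+(n+2)\eta^2\le1/128$. For $(x_0,t_0)\in\Gamma_k\cap Q_{1/2}$ and $j\in\{0,1\}$, consider
$$v_j=\varepsilon\big(j|\rho_k|+(n+2)\rho_k^2-|x-x_0|^2-(t-t_0)\big)$$
on the set
$$\{|x-x_0|<1/8,\ \ t_0<t<t_0+1/64,\ \ |\rho_k|<\eta\}.$$
Since $|\nabla\rho_k|\ge1$, we have $H^*v_j\le-\varepsilon$ for large $k$, outside $\Gamma_k$ if $j=1$. Also $v_j\le0$ on $\Gamma_k$, and $v_j\le-\varepsilon/128$ where $|x-x_0|=1/8$ or $t=t_0+1/64$. Where $|\rho_k|=\eta$ we have $v_j\le\varepsilon\le\xi_k$ for large $k$, provided that $\varepsilon$ is fixed small enough.

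Comparison with $v_0$ outside $E_k$ gives $\xi_k(x_0,t_0)\ge0$ when $(x_0,t_0)\notin E_k$. So $\liminf\xi_k\ge0$ on the whole of $\Gamma_k\cap Q_{1/2}$. For $(x_0,t_0)\in\Gamma_k\cap Q_{1/4}$ we may now compare with $v_1$ on each side separately. This gives $\xi_k(x_0+se_1,t_0)\ge\varepsilon|s|$ for $0<|s|<\eta$. ■

**Lemma 4.2 :** *Let $V\subset\mathcal R$ be an open set on which $\rho$ is defined, and put $V^+=V\cap\{\rho>0\}$. Assume that $\emptyset\ne\Gamma\cap V\subset\Lambda$ and $\mu(V^+)=0$. Then $q\ge0$ in $V^+$ near some point of $\Gamma\cap V$.*

*Proof.-* Suppose first that $q(Y_k)\ge\delta>0$ for points $Y_k\in V^+$ tending to a point of $\Gamma\cap V$. Put $r_k=\rho(Y_k)$. Let $X_k\in\Gamma$ have the same coordinates $x'$ as $Y_k$, and a time earlier by $2r_k^2$.

A subsequence of $\xi_k=q^{X_k,r_k}$ converges locally uniformly in $\{\ell>0\}$ to a solution of $H^*v=0$. It is non-negative by Theorem 3.1, and $v(e_1,2)\ge\delta$. Hence $v>0$ for $t<2$. The one-sided version of Lemma 4.1 gives the result near $X_k$, for large $k$.

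In the remaining case $q|_{V^+}$ extends continuously by zero to $\Gamma\cap V$. After flattening $\Gamma$, we see that it is locally of class $W^{2,1,p}$ up to $\Gamma$, so that $\nabla q$ is continuous there. If $\partial_1q>0$ at a point of $\Gamma\cap V$, we are done. The inequality $\partial_1q<0$ is excluded by Lemma 2.1 (ii).

We may thus assume that $q$ and $\nabla q$ vanish on $\Gamma\cap V$. Then $\hat q=q\mathbf 1_{V^+}$ belongs to $W^{2,1,p}_{loc}(V)$, and
$$H^*\hat q=(g-cq)\mathbf 1_{V^+}.$$
Fix $X\in\Gamma\cap V$. Let $N(r)$ be the supremum of $|\hat q|$ over the cylinders $Q_r(X')$, with $X'$ in a compact neighbourhood of $X$ in $\Gamma$. We have $N(r)=O(r^2)$. Otherwise (IV) and (III) would yield a non-zero polynomial vanishing on a half-space.

Suppose that $q<0$ at points $X_k+(r_ke_1,0)\to X$, where $X_k\in\Gamma$ and $r_k>0$. A subsequence of $r_k^{-2}\hat q^{X_k,r_k}$ converges locally uniformly to a function $v$ of quadratic growth. It satisfies $H^*v=g(X)\mathbf 1_{\{\ell>0\}}$ and vanishes on $\{\ell<0\}$. By (III),
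$$v=\frac{|g(X)|}{2|\nabla\ell|^2}\,(\ell^+)^2 .$$
This contradicts $v(e_1,0)\le0$. ■

We shall also use the localized almost monotonicity formula of Edquist and Petrosyan [9], which extends a formula of Caffarelli. With time reversed, it reads as follows. Let $v_\pm\ge0$ be continuous and bounded on $B_1\times[0,1[$, with $v_+v_-=0$ and $H^*v_\pm\le1$. Let $\chi$ be a cut-off function supported in $B_{3/4}$ and equal to $1$ on $B_{1/2}$. Then, for small $r$,

$$r^{-4}\prod_\pm\int_0^{r^2}\!\!\int_{\mathbb R^n}|\nabla(\chi v_\pm)|^2\,\Phi\,dx\,dt\le C,\tag{4.1}$$

where $C$ depends only on $n$, $\chi$ and the bounds of $v_\pm$.

**Theorem 4.1 :** *Let $V\subset\mathcal R$ be open. If $K\cap V$ is non-empty and tame, then it contains a free point.*

*Proof.-* **Step 1: reduction to one graph.** Lateral graphs are $\sigma$-compact. By Baire's theorem we may shrink $V$ so that $K\cap V$ is non-empty and lies in one set of the covering. Since $\mu(V)>0$, Lemma 3.2 shows that this set is a lateral graph $\Gamma$. We may assume that $\rho$ is defined on $V$ and that $H^*\rho$ is bounded there.

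Suppose that $K$ contains a non-empty relatively open part of $\Gamma\cap V$. We apply Lemma 4.2 there on one side, shrink the neighbourhood, and apply it on the other side. This gives a free point of $K$. From now on we assume that $K\cap V$ is nowhere dense in $\Gamma$.

**Step 2: a first lower bound.** We claim that there are $\beta\in\mathbb R$ and $\kappa>0$ such that, near some point of $K\cap V$ and outside $\Gamma$,

$$q-\beta\rho\ge\kappa|\rho|.\tag{4.2}$$

Put $N_X(r)=\operatorname{ess\,sup}_{Q_r(X)}|q|$. We shall choose $X\in K\cap V$, $r_k\to0$ and $N_k\ge r_k$ so that $q_k=q^{X,r_k}/N_k$ is locally bounded and converges in $L^1_{loc}$ to a function $v$ of at most linear growth. Then $v$, $v^+$ and $v^-$ are subsolutions, and $H^*v$ is a measure on the plane $\Pi=\{\ell=0\}$. The convergence is locally uniform outside $\Pi$. Our goal is to obtain

$$v-\beta_0\ell>0\quad\text{outside }\Pi,\ \text{ for some }\beta_0\in\mathbb R.\tag{4.3}$$

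*Case A: $N_X(0+)>0$ for some $X\in K\cap V$.* Take $N_k=1$. Then $v\ge0$ by Theorem 3.1, and $v\ne0$ by (I).

*Case B: case A does not occur, but $N_X(r)/r$ is unbounded for some $X\in K\cap V$.* Now $q$ has a continuous representative in $V$. Choose $r_k$ by (IV) with $j=1$, and put $N_k=N_X(r_k)$. Again $v\ne0$ by (I).

After a fixed change of scale, apply (4.1) to $q^\pm$, with vertex $(x,t-2r^2)$ and radius $2r$. We obtain
$$\prod_\pm\int_{Q_r(X)}|\nabla q^\pm|^2\le Cr^{2n+4}.$$
Consequently, for each $R$,
$$\prod_\pm\int_{Q_R}|\nabla q_k^\pm|^2\le CR^{2n+4}(r_k/N_k)^4\to0 .$$
So $\nabla v^+$ or $\nabla v^-$ vanishes on $\mathbb R^{n+1}$. For almost every $t$, one of the functions $v^\pm(\cdot,t)$ is then identically zero. By (III), a non-zero, non-negative subsolution of polynomial growth is non-zero at almost all large times. Hence $v$ has one sign.

If $v\le0$, then $v$ is a solution, hence affine in $x$, hence a negative constant. Lemma 2.1 (i) excludes this. So $v\ge0$.

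In cases A and B, reflect $v$ across $\Pi$. The odd part of $v$ is a solution of linear growth, so it equals $\beta_0\ell$. The even part $v-\beta_0\ell$ is a non-zero, non-negative subsolution, and it is a solution outside $\Pi$. If it vanished at a point outside $\Pi$, it would vanish at all later times, by the strong maximum principle and symmetry. By (III) it would then vanish identically. This proves (4.3).

*Case C: $N_X(r)=O(r)$ for every $X\in K\cap V$.* Testing $L^*q=g-\mu$ with a cut-off function gives $\mu(Q_r(X))=O(r^{n+1})$ at each of these points. So the image of $\mu|_V$ in the variables $(x',t)$ is absolutely continuous. Choose $X$ above a Lebesgue point of its density, for parabolic balls, at which the density is positive. Take $N_k=r_k$.

Then $-H^*v$ is a positive multiple of the surface measure of $\Pi$, and $|v(Y)|\le C\|Y\|$. By (III), $v=\vartheta|\ell|+\ell_1$ with $\vartheta>0$ and $\ell_1$ linear in $x$. If $\ell_1$ were negative at a point of $\Pi$, then $v^-=-v$ would not be a subsolution near this point. Hence $\ell_1=\beta_0\ell$, and (4.3) holds.

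In all cases we have $v^-\le|\beta_0\ell|$. Applying (I) to $q_k^-$ on cylinders of radius $\eta$, we get
$$\limsup_k\ \sup_{Q_1\cap\{|\ell|\le\eta\}}q_k^-\le C\eta\qquad\text{for every small }\eta>0.$$
Together with (4.3) and Theorem 3.1, this shows that Lemma 4.1 applies to $\xi_k=q_k-\beta_0\rho_k$, where $E_k$ is the rescaled set $K$. Scaling back for one large $k$ gives (4.2).

**Step 3: improvement at the edge of a gap.** We stay in the neighbourhood where (4.2) holds, and identify $\Gamma$ with its projection on the variables $(x',t)$. Since $K$ is nowhere dense, there is a small closed Euclidean ball which misses $K$ and lies close to a point of $K$, at a later time. Translate it towards this point until it first touches $K$, at a point $X$.

The ball has moved backward in time, so $X$ is not its latest point. The parabolic dilations of the ball about $X$ therefore converge to a half-space $\{x'\cdot e>0\}$ or to a set $\{t>C|x'|^2\}$. Given $r_k\to0$, we can thus find a closed cylinder $\mathcal B\subset Q_2\cap\{t>1\}$, centred on $\{\ell=0\}$, which misses the rescaled set $K$ for large $k$.

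Put
$$\tilde q=q-\beta\rho,\qquad m(r)=\inf_{Q_r(X)\setminus\Gamma}\frac{\tilde q}{|\rho|}\ge\kappa.$$
The function $m$ is non-increasing. Suppose that $m(0+)<\infty$, and set
$$m_k=m(2r_k),\qquad\tilde q_k=r_k^{-1}\tilde q^{X,r_k},\qquad\xi_k=\tilde q_k-m_k|\rho_k| .$$
Then $\xi_k\ge0$ and $H^*\xi_k\to0$ uniformly in $Q_2\setminus\Gamma_k$. Moreover $H^*\tilde q_k\to0$ uniformly in the whole of $\mathcal B$.

Let $h_k$ solve $H^*h_k=0$ in $\mathcal B$, with lateral and final values $|\rho_k|$. By comparison, $\tilde q_k\ge m_kh_k-o(1)$ in $\mathcal B$. The $h_k$ converge uniformly to the solution $h$ with data $|\ell|$. Since $H^*(h-|\ell|)=\Delta|\ell|$ is a positive measure on the plane, $h>|\ell|$ inside $\mathcal B$.

So $\xi_k$ stays bounded away from zero at a fixed point on each side of the plane, at a time greater than $1$. Harnack's inequality on each side gives the last assumption of Lemma 4.1. That lemma, with $E_k=\Gamma_k$, yields $\kappa'>0$ such that
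$$m(\kappa'r_k)\ge m(2r_k)+\kappa'$$
for large $k$. This contradicts $m(0+)<\infty$.

Hence $m(r)>|\beta|$ for small $r$, and $q>0$ in $Q_r(X)\setminus\Gamma$. The point $X\in K$ is free. ■

## 5. GENERIC STRUCTURE OF THE OPTIMAL PAIR

We now show that free points are unstable, first under perturbations of the obstacle and then under perturbations of the target.

### 5.1. Generic obstacles

**Theorem 5.1 :** *There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal P$ with the following property. Let $\psi\in\mathcal G$ and $z_d\in\mathcal C(\bar Q)$, and let $(q,\mu)$ be a multiplier of a stationary pair. Then $K\cap\mathcal R\subset S$, and $K\cap V$ is not tame for any open set $V\subset\mathcal R$ which meets $K$.*

*In particular, if $z_d<\psi$ on $\bar Q$, then either $\mu=0$ or $S$ is not tame.*

*Proof.-* Put $d=n+1$. Fix a closed Euclidean cube $A$ and an open cube $A'$, both with rational vertices, such that $A\subset A'\subset Q$. Let $\mathcal Y$ be the set of restrictions to $A$ of the solutions of
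$$Hv+f(v)=b\ \text{ in }A',\qquad aT\le v\le bT.$$
It does not depend on $\psi$ or $z_d$, and it is bounded in every $\mathcal C^k(A)$. By the estimate of Kolmogorov and Tikhomirov [12], it has a $\tau$-net in $\mathcal C(A)$ with at most $\exp(C_k\tau^{-d/k})$ elements, for every $k$.

Divide $A$ into $N^d$ equal closed cubes $A_i$. Let $\mathcal G_{A,A',j}$ be the set of $\psi\in\mathcal P$ for which there are $N\ge j$ and $\tau>0$ such that

$$\#\big\{i\ \big|\ |\min_{A_i}(\psi-v)|\le\tau\big\}\le N^{1/4}\qquad\text{for all }v\in\mathcal Y.\tag{5.1}$$

This set is open, as one sees by halving $\tau$. Let us prove that it is dense.

Fix $\psi\in\mathcal P$ and an integer $m$. Let $\chi_i$ be smooth, equal to $1$ on $A_i$ and supported in the doubled cube, with $\|\chi_i\|_{\mathcal C^m}\le CN^m$. Let $\omega_i$ be independent random variables, uniformly distributed on $[-1,1]$, and set
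$$\psi_\omega=\psi+N^{-m-1}\sum_i\omega_i\chi_i,\qquad\tau=N^{-m-d-2}.$$
Then $\|\psi_\omega-\psi\|_{\mathcal C^m}=O(1/N)$. Taking $k$ large, we obtain a $\tau$-net of $\mathcal Y$ with at most $\exp(N^{1/8})$ elements, for large $N$.

Sort the cubes into $2^d$ classes by the parity of their indices. If (5.1) fails for $\psi_\omega$, there are an element $v$ of the net and $p=\lceil2^{-d}N^{1/4}\rceil$ cubes of one class on which $|\min_{A_i}(\psi_\omega-v)|\le2\tau$. Once the variables of the other classes are fixed, this minimum is a constant plus $N^{-m-1}\omega_i$. The probability that (5.1) fails is therefore at most
$$\exp(N^{1/8})\,N^{dp}\,(2N^{-d-1})^p=\exp(N^{1/8})\,(2/N)^p ,$$
which tends to zero. This proves density.

Let $\mathcal G$ be the intersection of all the sets $\mathcal G_{A,A',j}$, and let $\psi\in\mathcal G$. If $A'\subset D_b$, then $y|_A\in\mathcal Y$. For arbitrarily large $N$, the set $\Lambda\cap A$ is then covered by at most $N^{1/4}$ cubes of parabolic diameter $O(N^{-1/2})$. So $\mathcal H^n(\Lambda\cap D_b)=0$.

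By Lemma 3.2, $\mu(D_b)=0$, which means that $K$ contains no free point. Theorems 3.2 and 4.1 give the first assertion. The second follows because $\mu(\Omega\times\{T\})=0$. ■

### 5.2. Generic targets

We now fix an arbitrary $\psi\in\mathcal P$, for instance a constant one. Let $\Theta=\max_{[aT,bT]}|f''|$.

**Lemma 5.1 :** *Let $(y,u)$ be stationary, with multiplier $(q,\mu)$. For every feasible state $y'$,*

$$J(y')-J(y)\ge\tfrac12\big(1-T\Theta\|z_d-y\|_\infty\big)\,\|y'-y\|^2_{L^2(Q)}.\tag{5.2}$$

*If a solution $(y,u)$ of (2.1) satisfies (2.5) and (2.6) with $\mu=0$, then (5.2) holds for every state $y'$.*

*Proof.-* The difference $\eta=y'-y$ satisfies $L\eta=u'-u-r$, with $|r|\le\Theta\eta^2/2$. By (2.5) and (2.6),
$$\int_Qg\eta=\int_Qq\,L\eta+\int\eta\,d\mu\le\tfrac12\Theta\|q\|_\infty\|\eta\|^2_{L^2}.$$
It remains to use $J(y')-J(y)=\frac12\|\eta\|_{L^2}^2-\int_Qg\eta$ and $\|q\|_\infty\le T\|g\|_\infty$. ■

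Let $\mathcal Z$ be the set of targets $z_d\in\mathcal C^\infty(\bar Q)$ with $z_d<\psi$ on $\bar Q$ for which an optimal state satisfies

$$T\Theta\|z_d-y\|_\infty<1.\tag{5.3}$$

This last condition is automatic when $f$ is linear. For $z_d\in\mathcal Z$ the solution of $(P)$ is unique, by (5.2). By compactness, the optimal states of nearby targets are uniformly close to it. So $\mathcal Z$ is open, and the optimal state depends continuously on $z_d\in\mathcal Z$.

**Theorem 5.2 :** *There is a dense $G_\delta$ subset $\mathcal Z'$ of $\mathcal Z$ with the following property. Let $z_d\in\mathcal Z'$, and suppose that, for some multiplier of the optimal pair,*

$$\text{one slice }\Omega\times\{t\}\text{ meets both }K\text{ and }D_a.\tag{5.4}$$

*Then $\Lambda\cap S$ is not tame.*

*Proof.-* For an open cube $U\subset Q$ with rational vertices, let $\mathcal Z_U$ be the set of $z_d\in\mathcal Z$ whose optimal control equals $b$ on $U$. It is closed in $\mathcal Z$, so its boundary is nowhere dense. We put
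$$\mathcal Z'=\mathcal Z\setminus\bigcup_U\partial\mathcal Z_U$$
and fix $z_d\in\mathcal Z'$. Note that $\Lambda\cap Q\subset\mathcal R$, so that $|\Lambda|=0$.

**Step 1: a singular solution attached to each free point.** We claim that for every free point $X_0$ there is a function $d_{X_0}$ such that

$$L^*d_{X_0}=0\ \text{ in }Q\setminus\Lambda,\qquad d_{X_0}=0\ \text{ in }D_a,\qquad d_{X_0}\ge c_0\Phi(X_0-\cdot)-C\ \text{ near }X_0.\tag{5.5}$$

Choose $U$ with $X_0\in U\subset D_b$. Then $z_d$ is interior to $\mathcal Z_U$. The coefficient $c$ is smooth in $U$, so $E=G(X_0,\cdot)$ is smooth in $U\setminus\{X_0\}$. Take $\chi\in\mathcal D(U)$ equal to $1$ near $X_0$, and put
$$e=\delta_{X_0}-L^*(\chi E)\in\mathcal D(U).$$

For small $s>0$, let $y'$ be the optimal state for the target $z_d+se\in\mathcal Z_U$, and let $\eta=y'-y$. Both controls equal $b$ on $U$. Hence $|L\eta|\le\Theta\eta^2/2$ in $U$, and interior estimates give $|\eta|\le C\|\eta\|_{L^2}$ on $\operatorname{supp}\chi$. Feasibility gives $\eta(X_0)\le0$. Thus
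$$\int_Qe\,\eta=\eta(X_0)-\int_Q\chi E\,L\eta\le C\|\eta\|_{L^2}^2 .$$
The optimality of $y'$ gives $J(y')-J(y)\le s\int_Qe\eta$. By (5.2) and (5.3), $y'=y$ for small $s$.

So the same pair $(y,u)$ has a multiplier $(q',\mu')$ for the target $z_d+se$. In $D_a$ both $q$ and $q'$ are non-positive, and $L^*(q'-q)=0$. By Theorem 3.1 and (2.6), their negative parts are continuous and vanish on $\partial D_a\cap\{t>0\}$. The maximum principle gives $q'=q$ in $D_a$.

The function
$$d_{X_0}=\chi E+(q'-q)/s$$
satisfies $L^*d_{X_0}=\delta_{X_0}+(\mu-\mu')/s$. Since $q$ and $q'$ are bounded, (5.5) follows from (2.4).

The lower bound in (5.5) shows that $d_{X_0}$ cannot vanish near $X_0$, not even on one side of a lateral graph through $X_0$.

**Step 2: the common zero set.** We assume that $\Lambda\cap Q$ is tame and look for a contradiction. Let $O$ be the largest open subset of $Q$ on which every $d_{X_0}$ vanishes almost everywhere, with $O=Q$ if there is no free point. Then $D_a\subset O$, and $O$ contains no free point. Theorem 4.1 gives

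$$K\cap O=\emptyset.\tag{5.6}$$

Write $O^t=\{x\mid(x,t)\in O\}$, and similarly for other sets. Let
$$\Xi_0=\{(x,t)\in Q\mid x\in\partial O^t\}.$$
This set does not meet $O$. It is non-empty by (5.4), (5.6) and the connectedness of $\Omega$.

We use unique continuation [14]: a solution of $L^*d=0$ in $B_r(x)\times I$ which vanishes on $\omega\times I$, with $\omega$ open and non-empty, vanishes identically. It shows that $\Xi_0\subset\Lambda$. So the closure $\Xi$ of $\Xi_0$ in $Q$ is tame.

By Baire's theorem there is an open box $V=\omega\times I\subset\mathcal R$, around a point of $\Xi_0$, such that $\Xi\cap V$ lies in one set of the covering. Shortening $I$, we may assume that $O^t\cap\omega\ne\emptyset$ for all $t\in I$.

Observe that $O$ is not dense in $V$. Otherwise every $d_{X_0}$, being continuous outside the null set $\Lambda$, would vanish almost everywhere in $V$. We would then have $V\subset O$, although $V$ meets $\Xi_0$.

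**Step 3: conclusion.** Suppose that $\mathcal H^n(\Xi\cap V)<\infty$. Then $\mathcal H^{n+1}(\Xi\cap V)=0$. Slicing the coverings, we find that for almost every $t$ the relatively closed set $\Xi^t\cap\omega$ has zero $(n-1)$-dimensional measure. Its complement in $\omega$ is then connected and dense, hence contained in $O^t$. So $O$ is dense in $V$, which has been excluded.

Therefore $\Xi\cap V$ lies in a lateral graph $\Gamma$. We may choose the box so that $\Gamma$ cuts each slice of $V$ into two connected parts. Each part is either contained in $O$ or disjoint from it. Let $I^\pm$ be the sets of times for which the part $\{\pm\rho>0\}$ is contained in $O$. They are open, they cover $I$, and they are not both dense.

Say that $I^-$ misses an open interval $I'\subset I^+$. In $\omega\times I'$, the side $\rho>0$ lies in $O$, the side $\rho<0$ misses $O$, and $\Gamma$ lies in $\Xi_0\subset\Lambda$.

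On the side $\rho<0$ we have $q\ge0$, because $\{q^->0\}\subset D_a\subset O$. By (5.6) and Lemma 4.2, we also have $q\ge0$ on the side $\rho>0$ near some $X_0\in\Gamma\cap(\omega\times I')$. This point is free. But $d_{X_0}$ vanishes on the side $\rho>0$, which contradicts Step 1.

So $\Lambda\cap Q$ is not tame. By Theorem 3.2, neither is $\Lambda\cap S$. ■

## 6. APPLICATION TO CONSTANT BOUNDS

It remains to see that a target below the obstacle can produce a non-zero measure $\mu$. Let $y_b$ be the state of the control $u\equiv b$. A constant bound $\psi\equiv M$ is redundant exactly when $M\ge\max y_b$.

**Theorem 6.1 :** *Let $0<M<\max y_b$. There is a non-empty open set $\mathcal U\subset\mathcal C^\infty(\bar Q)$ of targets $z_d<M$ with the following properties.*

*(i) For $\psi\equiv M$ and $z_d\in\mathcal U$, problem $(P)$ has a unique solution. Its contact set has Lebesgue measure zero, and near this set $u\in\{a,b\}$ almost everywhere. For $z_d$ in a dense $G_\delta$ subset of $\mathcal U$, the set $\Lambda\cap S$ is not tame. In particular, the switching set cannot be covered by countably many $\mathcal C^2$ hypersurfaces.*

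*(ii) For each $z_d\in\mathcal U$ and all $\psi\in\mathcal P$ uniformly close enough to $M$, every multiplier of every solution has $\mu\ne0$. Thus the second alternative of Theorem 5.1 occurs for all such $\psi$ in $\mathcal G$.*

*Proof.-* The solution of $v'+f(v)=b$, $v(0)=0$, dominates $y_b$ and satisfies $f(v)<b$. Hence $f(M)<b$, and $M\in\mathcal P$.

**Step 1: a family of controls.** Fix $x_0\in\Omega$. For $\sigma>0$, let $u_\sigma=b$ in the cone $\{|x-x_0|<\sigma(T-t)\}$ and $u_\sigma=a$ elsewhere. Let $y_\sigma$ be the corresponding state.

The number $\max y_\sigma$ depends continuously on $\sigma$. It tends to $0$ as $\sigma\to0$ and to $\max y_b$ as $\sigma\to\infty$. Let $\sigma_0$ be the largest $\sigma$ for which it equals $M$, and let $\Lambda_0=\{y_{\sigma_0}=M\}$.

Lemma 2.1 (i) excludes from $\Lambda_0$ the exterior of the cone. It also excludes the vertex, where the cone has parabolic density zero. Lemma 2.1 (ii) excludes the lateral surface. So $\Lambda_0$ is a compact subset of $Q$ inside the open cone.

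Let $t_1$ be the first time of $\Lambda_0$. There is $\hat x\in\Omega$ with $|\hat x-x_0|>\sigma_0(T-t_1)$. Otherwise $y_{\sigma_0}=y_b$ up to the time $t_1$. Since $\partial_ty_b>0$ in $Q$, the time derivative of $y_{\sigma_0}$ would then be positive at an interior maximum, near which it is smooth.

Consequently there is a compact interval $I\subset]0,T[$, containing all the times of $\Lambda_0$ in its interior, such that $\{\hat x\}\times I$ lies outside the closed cone of slope $\sigma_0$.

**Step 2: targets for which these controls are optimal.** Let $\varphi>0$ be the first Dirichlet eigenfunction of $\Omega$. Set
$$q_\sigma=\varepsilon e^{At}(T-t)\,\varphi(x)\,\big(\sigma^2(T-t)^2-|x-x_0|^2\big),$$
$$g_\sigma=H^*q_\sigma+f'(y_\sigma)q_\sigma,\qquad z_\sigma=y_\sigma+g_\sigma .$$
Since $q_{\sigma_0}>0$ on $\Lambda_0$, we can choose $A$ so large that $g_{\sigma_0}<0$ on $\Lambda_0$. We then choose $\varepsilon>0$ so small that
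$$z_{\sigma_0}<M\ \text{ on }\bar Q,\qquad T\Theta\|g_{\sigma_0}\|_\infty<1 .$$

The couple $(q_\sigma,0)$ satisfies (2.5) and (2.6) for $(y_\sigma,u_\sigma)$ and the target $z_\sigma$. By Lemma 5.1, for $\sigma$ near $\sigma_0$ the state $y_\sigma$ is the unique minimizer for this target among all states, feasible or not. For $\sigma=\sigma_0$ it is feasible, so it is the unique solution of $(P)$.

Let $z_d\to z_{\sigma_0}$ in $\mathcal C(\bar Q)$. The solutions of $(P)$ converge uniformly to $y_{\sigma_0}$, and the first integral in (2.5), which bounds $q$ from above, converges uniformly to $q_{\sigma_0}$. So there is an open neighbourhood $\mathcal N$ of $z_{\sigma_0}$ in $\mathcal C(\bar Q)$ on which $z_d<M$, condition (5.3) holds, and

$$\Lambda\subset\Omega\times I,\qquad\{\hat x\}\times I\subset D_a.\tag{6.1}$$

**Step 3: creating an overshoot.** Take $\sigma>\sigma_0$ close to $\sigma_0$, with $z_\sigma\in\mathcal N$. Then $\max y_\sigma>M$. By compactness, $z_\sigma$ has an open neighbourhood $\mathcal N'\subset\mathcal N$ on which every minimizer of $J$ among all states exceeds $M$ somewhere. We put
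$$\mathcal U=\mathcal N'\cap\mathcal C^\infty(\bar Q)\subset\mathcal Z .$$

Let $z_d\in\mathcal U$. If $\mu=0$, Lemma 5.1 shows that the solution of $(P)$ minimizes $J$ among all states, which is impossible. So $\mu\ne0$, and (6.1) gives (5.4). Assertion (i) follows from Theorems 3.2 and 5.2 and Remark 2.1.

For (ii), suppose that $\psi_k\to M$ uniformly and that the corresponding problems have optimal states $y_k$ with $\mu_k=0$. Let $(y,u)$ be the solution for $\psi\equiv M$. By Lemma 2.1 (i) and the strong maximum principle, the states of the controls $(1-s)u+sa$, $0<s<1$, stay strictly below $M$. Each of them is therefore feasible for $\psi_k$ when $k$ is large, and it follows that $y_k\to y$ uniformly.

So $y_k$ satisfies (5.3) for large $k$, and by Lemma 5.1 it minimizes $J$ among all states. The same is then true of $y$, a contradiction. ■

## 7. CONCLUSION

The generalized bang-bang principle of [2] cannot in general be sharpened to a decomposition of $Q$ along countably many smooth interfaces. This fails generically on an open set of $\mathcal C^\infty$ targets, already for the linear heat equation in one space dimension with constant bounds.

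Our genericity statements are in the sense of Baire category in $\mathcal C^\infty$, and say nothing about data which are all analytic. We have not determined whether the optimal control has infinite total variation, nor the exact dimension of its switching set. The contact points where $z_d>\psi$ are also left aside, since the sign of $z_d-y$ is used in Theorem 3.2 and Lemma 4.2.
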